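# Instability of Optimal Transport-based Coverage Control for Large Swarms: An $n/\log n$ Gain Threshold for the Planar Standard Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport-based coverage control (OTCC) moves $n$ robots toward the centroids of their Laguerre regions with gain $k$, and adjusts the weights of the regions with gain $k'$. Its known stability condition is a hypothesis on the Hessian at an equilibrium. In this study, we ask whether a large swarm has any stable equilibrium at all. For a Gaussian target on the whole plane, or a finite Gaussian mixture with a common covariance, we show that every equilibrium is unstable when $n$ is large and $k'/k\le c\,n/\log n$. Thus no fixed gains work for all swarm sizes. For the standard Gaussian this order is sharp: every globally optimal equilibrium is Lyapunov stable when $n$ is large and $k'/k\ge C\,n/\log n$. On the line, by contrast, the equilibrium for a positive $C^1$ log-concave target is stable for all $n$ and all positive gains.

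## I. Introduction

Coverage control deploys a robot swarm so that it represents a prescribed density. The Voronoi-based method of Cortés et al. [1] descends a single cost function. Inoue, Ito, and Yoshida [2] generalized it to the *optimal transport-based coverage control (OTCC)*, which descends a Kantorovich dual function in the positions and ascends it in the weights. They gave positive definiteness of the position Hessian $H$ as a sufficient condition for Lyapunov stability. They checked this condition numerically for a Gaussian on the line, but not for their planar example, a mixture of two Gaussians. See [3] for an account of a recent extension to time-varying targets.

Much is known when the weights are optimized exactly at each step, including error bounds [4] and convergence of the iterates [5]. For simultaneous updates, general theory shows that a nondegenerate local min-max point is stable once the ascent is fast enough [6]. That theory is expressed through the Hessian at a given equilibrium, and the equilibria of a large planar swarm are not known.

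We therefore ask: *does a large swarm have any equilibrium at which the OTCC is stable?* Our contributions are the following.

- For Gaussian-like targets on $\mathbb R^2$ and large $n$, the condition of [2] fails at **every** equilibrium. Every equilibrium is unstable if $k'/k\le c\,n/\log n$ (Theorem 1).
- For the standard Gaussian on $\mathbb R^2$ and large $n$, every globally optimal equilibrium is Lyapunov stable if $k'/k\ge C\,n/\log n$. No nondegeneracy is assumed (Theorem 2).
- For positive $C^1$ log-concave targets on $\mathbb R$, the condition of [2] always holds (Theorem 3). This adapts a classical computation and is included for contrast.

The estimate closest to Theorem 2 is the sharp Lipschitz stability of Brenier potentials proved by Letrouit and Manole [7]; see also [8] for uniform sources. Inserted into our argument, it gives stability for $k'/k>n$. Its constant is optimal, so the logarithmic gain requires a different estimate (Remark 2).

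*Notation:* The Euclidean norm is $|\cdot|$, and $y^{(1)},y^{(2)}$ are the components of $y\in\mathbb R^2$. The target probability density is $\rho=e^{-U}$, and $f:=n\rho$. The norm and Hermitian product of $L^2(\rho)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Positive constants $c,C$ may change from line to line.

## II. Review of the OTCC

For positions $x=(x_1,\dots,x_n)$ and weights $\phi\in\mathbb R^n$, let

$$F(x,\phi)=\frac1n\sum_i\phi_i+\int\min_i\Big\{\tfrac12|y-x_i|^2-\phi_i\Big\}\rho(y)\,dy. \tag{1}$$

The *Laguerre region* $\mathcal V_i$ is the convex polyhedron on which index $i$ attains the minimum. Its mass and centroid under $\rho$ are $a_i$ and $b_i$. We work on the open set $\mathcal D$ where the positions are distinct and all $a_i>0$. There,

$$\nabla_{x_i}F=a_i(x_i-b_i),\qquad \partial_{\phi_i}F=1/n-a_i .$$

By Kantorovich duality, $W(x):=\max_\phi F(x,\phi)$ is half the squared Wasserstein distance between $\frac1n\sum_i\delta_{x_i}$ and $\rho$.

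**Definition 1 ([2]).** For gains $k,k'>0$, the OTCC is the system

$$\dot x_i=-k(x_i-b_i),\qquad \dot\phi_i=k'(1/n-a_i). \tag{2}$$

We put $\kappa:=k'/(kn)$ and $H:=\nabla_x^2F$. An *equilibrium* is a point of $\mathcal D$ with $x_i=b_i$ and $a_i=1/n$ for all $i$. It is *optimal* if $x$ minimizes $W$ globally.

Optimal equilibria exist. Indeed, $W$ is continuous and coercive, and at a minimizer each robot is the centroid of its assigned mass. Two robots cannot coincide, since bisecting their joint mass by a line and moving them to the two centroids would lower $W$.

Fix an equilibrium. On $\mathcal V_i$, set $T(y)=x_i$ and $z(y)=y-x_i$, so that $z$ has mean zero on every region. We identify a perturbation $(\xi,\varphi)$ of $(x,\phi)$ with functions that are constant on each region, and associate with it

$$u=\varphi+\xi\cdot z,\qquad\text{so that}\qquad \|u\|^2=\|\varphi\|^2+\|\xi\cdot z\|^2 .$$

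Let $\Gamma_{ij}=\mathcal V_i\cap\mathcal V_j$, $d_{ij}=|x_j-x_i|$, and $\nu_{ij}=(x_j-x_i)/d_{ij}$. On $\Gamma_{ij}$, the jump $[u]$ is the trace from $\mathcal V_i$ minus the trace from $\mathcal V_j$. In particular, $[z]=d_{ij}\nu_{ij}$. Define

$$\mathcal J(u,w)=\sum_{i<j}\int_{\Gamma_{ij}}\frac{[u]\,\overline{[w]}}{d_{ij}}\,\rho,\qquad \mathcal J(u)=\mathcal J(u,u). \tag{3}$$

The adjacency graph is connected, so $\mathcal J(\varphi)>0$ unless $\varphi$ is constant. For the piecewise regular vector fields $\Psi$ used below, the divergence theorem gives

$$\sum_{i<j}\int_{\Gamma_{ij}}[\Psi]\cdot\nu_{ij}\,\rho=\sum_i\int_{\mathcal V_i}\operatorname{div}(\rho\Psi). \tag{4}$$

The next proposition restates the standard second variation [2, 9].

**Proposition 1.** For the targets of Theorems 1–3, $F$ is $C^2$ and the vector field (2) is $C^1$ on $\mathcal D$. At an equilibrium, the Hessian of $F$ is the quadratic form

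$$(\xi,\varphi)\mapsto\|\xi\|^2-\mathcal J(u). \tag{5}$$

A nonzero $(\xi,\varphi)$ is an eigenvector of the Jacobian of (2), with eigenvalue $k\lambda$, if and only if

$$(1+\lambda)\langle\xi,\zeta\rangle-\frac\lambda\kappa\langle\varphi,\psi\rangle=\mathcal J(u,\psi+\zeta\cdot z)\quad\text{for all }(\zeta,\psi). \tag{6}$$

*Proof.* The interface $\Gamma_{ij}$ moves in the direction $\nu_{ij}$ with speed $[u]/d_{ij}$. Hence the variations of $a_i$ and $a_i(x_i-b_i)$ are

$$\sum_{j\ne i}\int_{\Gamma_{ij}}\frac{[u]}{d_{ij}}\rho,\qquad a_i\xi_i-\sum_{j\neq i}\int_{\Gamma_{ij}}(y-x_i)\frac{[u]}{d_{ij}}\rho .$$

On $\mathcal D$, the hyperplanes defining $\mathcal V_i$ are distinct, since otherwise the middle one of three collinear robots would have zero mass. These expressions are therefore continuous by dominated convergence. Substitution gives (5) and (6). ∎

The diagonal blocks of $H$ printed in [2] contain $(x_i-s)(x_\ell-s)^\top$ where differentiation gives $(x_i-s)(x_i-s)^\top$. We use the actual Hessian, as intended there.

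## III. Instability Analysis

We call $\rho$ *Gaussian-like* if $U\in C^2(\mathbb R^2)$ and, for some $\Lambda\ge1$ and all $p,q$,

$$|\nabla^2U(p)|_{\rm op}\le\Lambda,\qquad U(q)\ge U(p)+\nabla U(p)\cdot(q-p)+\frac{|q-p|^2}{\Lambda}-\Lambda. \tag{7}$$

This class contains every nondegenerate Gaussian convolved with a compactly supported probability measure. For such a density, $U$ is a positive definite quadratic plus a function with bounded first and second derivatives. In particular, the class contains the mixture used in [2].

**Theorem 1.** Let $\rho$ be Gaussian-like on $\mathbb R^2$. There are $c>0$ and $n_0$, depending only on $\rho$, such that the following hold for $n\ge n_0$.

1. At every equilibrium, $H$ has a negative eigenvalue.
2. If $k'/k\le c\,n/\log n$, the Jacobian of (2) has a positive real eigenvalue at every equilibrium. No equilibrium is then Lyapunov stable, and the initial states whose solutions stay in $\mathcal D$ and converge to an equilibrium form a Lebesgue null set.

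The proof uses three propositions. The first turns the absence of growing modes into an inequality. The other two test that inequality on one robot and on a smooth displacement of many robots.

**Proposition 2.** Suppose that $H\succeq0$, or that the Jacobian has no positive real eigenvalue. Then for every $\lambda>0$ and every real $\xi$ there is a real $\varphi$ with

$$\mathcal J(\varphi+\xi\cdot z)+\frac\lambda\kappa\|\varphi\|^2\le(1+\lambda)\|\xi\|^2. \tag{8}$$

*Proof.* If $H\succeq0$, take $\varphi=0$. In the other case, consider

$$q_\lambda(\xi)=(1+\lambda)\|\xi\|^2-\min_\varphi\Big\{\mathcal J(\varphi+\xi\cdot z)+\frac\lambda\kappa\|\varphi\|^2\Big\}.$$

This quadratic form is continuous in $\lambda>0$ and positive definite for large $\lambda$. If it takes a negative value, its least eigenvalue vanishes at some larger $\lambda$. A null vector and its minimizing $\varphi$ then solve (6), a contradiction. ∎

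We record two consequences of (7). Taking $p=\mathbb EY$ gives

$$U(\mathbb EY)\le\mathbb EU(Y)-\Lambda^{-1}\mathbb E|Y-\mathbb EY|^2+\Lambda. \tag{9}$$

Next, let $Y\sim\rho$, and let $\mathbb E_i$ denote expectation given $Y\in\mathcal V_i$. For $q\in\mathcal V_i$, convexity of the region gives $\int_{\mathcal V_i}\operatorname{div}((y-q)\rho)\ge0$. Thus $\mathbb E_i[\nabla U(Y)\cdot(Y-q)]\le2$. By (7) and (9),

$$\mathbb E_iU(Y)\le U(q)+2+\Lambda,\qquad U(x_i)\le U(q)+2+2\Lambda. \tag{10}$$

This is a variant of Fradelizi's centroid inequality [10].

**Definition 2.** For $\varepsilon>0$, an equilibrium has *property $R(\varepsilon)$* if, for every $i$ and every unit vector $e$, the displacement $\xi=e\mathbf 1_{\mathcal V_i}$ admits a $\varphi$ with

$$\mathcal J(\varphi+\xi\cdot z)\le2/n,\qquad\max_j|\varphi_j|\le\varepsilon .$$

Inequality (8) with $\lambda=1$ implies $R(\sqrt{2\kappa})$.

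**Proposition 3.** If $\rho$ is Gaussian-like and $R(\varepsilon)$ holds, then

$$|y-x_i|\le C_0\max\{f(y)^{-1/2},\varepsilon\}\qquad\text{for all $i$ and all }y\in\mathcal V_i, \tag{11}$$

where $C_0$ depends only on $\Lambda$.

*Proof.* Put $g=\min\{f,\varepsilon^{-2}\}$ and

$$M=\max_i\max_{y\in\mathcal V_i}g(y)|y-x_i|^2 .$$

By Gaussian decay, the maximum is attained at some $i$ and $q\in\mathcal V_i$. Write $q=x_i+Le$ with $|e|=1$. Then $M=g(q)L^2$ and $L\ge\varepsilon\sqrt M$. We must bound $M$, so we may assume $M\ge256$.

For $s\in[\frac14,\frac34]$, let $m_s=x_i+sLe\in\mathcal V_i$. By (9) and (10),

$$U(m_s)\le U(q)+C-\frac{3L^2}{16\Lambda}.$$

Choose a unit vector $e_s\perp e$ with $\nabla U(m_s)\cdot e_s\le0$. The Hessian bound gives $U\le U(q)+C$ on the segment

$$I_s=\{m_s+te_s:0\le t\le L/(2\Lambda)\}.$$

Suppose first that some $I_s$ lies in $\mathcal V_i$. Its far endpoint spans with $x_i$ and $q$ a triangle in $\mathcal V_i$ of area $L^2/(4\Lambda)$. By (9), $f\ge c\,g(q)$ on this triangle. Hence $1=\int_{\mathcal V_i}f\ge cM$.

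Otherwise, every $I_s$ meets $\partial\mathcal V_i$. Projection onto $e$ shows that

$$E=\{y\in\partial\mathcal V_i:\ e\cdot(y-x_i)\ge L/4,\ g(y)\ge c\,g(q)\}$$

has length at least $L/2$. At $y\in E\cap\Gamma_{ij}$, maximality of $M$ gives

$$d_{ij}\le|y-x_i|+|y-x_j|\le2\sqrt{M/g(y)}\le CL .$$

The function $u$ supplied by $R(\varepsilon)$ satisfies $[u]\ge L/4-2\varepsilon\ge L/8$ there. Therefore $2\ge n\mathcal J(u)\ge c\,g(q)L^2=cM$. ∎

**Proposition 4.** Assume (8). For $v\in C_c^\infty(\mathbb R^2;\mathbb R^2)$, put

$$\sigma=\operatorname{div}v-\nabla U\cdot v,\qquad \eta=(Dv)v-\sigma v,$$

$$\mathcal E=|v-v\circ T|^2+2\sigma\,(v-v\circ T)\cdot z+(\eta-\eta\circ T)\cdot z .$$

Then

$$\int\mathcal E\rho+2\sqrt\kappa\,\|v\circ T\|\,\|\sigma\|\ge0. \tag{12}$$

*Proof.* Take $\xi=v\circ T$ and any real $\varphi$. On $\Gamma_{ij}$,

$$\frac{[u]^2}{d_{ij}}\ge2[u]\,v\cdot\nu_{ij}-d_{ij}(v\cdot\nu_{ij})^2=[2u-v\cdot z]\,v\cdot\nu_{ij}.$$

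Applying (4) to $\Psi=(2u-v\cdot z)v$ and rearranging gives

$$\|\xi\|^2-\mathcal J(u)\le\int\big\{|v-\xi|^2+2\sigma(v-\xi)\cdot z+\eta\cdot z\big\}\rho-2\langle\varphi,\sigma\rangle .$$

The integral equals $\int\mathcal E\rho$, because $z$ has mean zero on each region. With the $\varphi$ from (8), we obtain

$$0\le\int\mathcal E\rho+\lambda\|\xi\|^2-2\langle\varphi,\sigma\rangle-\frac\lambda\kappa\|\varphi\|^2\le\int\mathcal E\rho+\lambda\|\xi\|^2+\frac\kappa\lambda\|\sigma\|^2 .$$

Taking the infimum over $\lambda>0$ proves (12). ∎

*Proof of Theorem 1.* We assume (8) and construct a field violating (12). We will choose $K\ge1$ large and then $\theta>0$ small. Constants $C_K$ depend only on $K$ and $\Lambda$.

*Step 1: location.* By the intermediate value theorem, applied between a minimizer of $U$ and infinity, there is a $y_0$ with $f(y_0)=|\nabla U(y_0)|^2/(\theta K)^2$. Set $r=K/|\nabla U(y_0)|$, so that $f(y_0)=(\theta r)^{-2}$. Condition (7) implies

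$$\frac{|\nabla U|^2}{2\Lambda}\le U-\min U\le\frac\Lambda4|\nabla U|^2+\Lambda .$$

Since $\log n=U(y_0)-2\log(\theta r)$, it follows that $r^{-2}$ is comparable to $\log n$ for fixed $K,\theta$ and large $n$. Take $n$ so large that $\Lambda r^2\le1$. It suffices to reach a contradiction when $\kappa\le\theta^6r^2$.

Choose coordinates with $y_0=0$ and $\nabla U(0)=(K/r,0)$. Let $B_s$ be the centered disk of radius $sr$. On $B_4$ we have $|U-U(0)|\le4K+8$. For small $\theta$, Proposition 3 therefore gives

$$|z|\le C_0f^{-1/2}\le C_K\theta r\quad\text{on }B_4. \tag{13}$$

Each region is convex and contains its robot. Hence, for small $\theta$, every region meeting $B_2$ has diameter at most $r/2$, and $f$ varies on it by at most a factor of two.

*Step 2: transverse variance.* Let $\mathcal V_i$ meet $B_{1/2}$, and write $f_i=f(x_i)$. By (13), it lies within distance $2C_0f_i^{-1/2}$ of $x_i$. Its part with $|z^{(2)}|\le(32C_0)^{-1}f_i^{-1/2}$ thus has $f$-mass at most $1/2$. Consequently,

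$$\int_{\mathcal V_i}f\,(z^{(2)})^2\ge c/f_i\ge c\operatorname{area}(\mathcal V_i).$$

Summation gives $\int_{B_1}f\,(z^{(2)})^2\ge c_1r^2$, where $c_1$ depends only on $\Lambda$.

*Step 3: a rotating displacement.* Fix a smooth cutoff $0\le\chi\le1$, equal to one on the unit disk and supported in the disk of radius two. Take

$$v(y)=\chi(y/r)\big(\cos(y^{(2)}/r),\ \sin(y^{(2)}/r)\big).$$

Then $\mathcal E$ and $v\circ T$ vanish outside $B_3$. Write

$$\sigma=\sigma_0-\frac Kr v^{(1)},\qquad \eta=\eta_0+\frac Kr v^{(1)}v .$$

Since $\Lambda r^2\le1$, we have $|\sigma_0|\le C/r$ and $|D\eta_0|\le C/r^2$, with $C$ independent of $K$. Up to a Taylor remainder $O(K|z|^3/r^3)$, the terms of $\mathcal E$ with the factor $K$ are

$$\frac Kr\Big\{(\nabla v^{(1)}\cdot z)(v\cdot z)-v^{(1)}z\cdot(Dv)z\Big\}
=\frac Kr z^{(2)}\big(v^{(2)}\nabla v^{(1)}-v^{(1)}\nabla v^{(2)}\big)\cdot z
=-\frac K{r^2}\chi^2(z^{(2)})^2 .$$

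The other terms are $O(|z|^2/r^2)$. Using $f|z|^2\le C_0^2$, (13), and Step 2, we get

$$n\int\mathcal E\rho\le C_1-c_1K+C_K\theta,$$

where $C_1$ depends only on $\Lambda$. Moreover,

$$n\sqrt\kappa\,\|v\circ T\|\,\|\sigma\|\le\theta^3r\,\frac{CK}r\int_{B_3}f\le C_K\theta .$$

Choosing $K>(C_1+1)/c_1$ and then $\theta$ small contradicts (12). Proposition 2 now gives the positive eigenvalue in part 2. It also gives part 1, since neither $H$ nor the equilibria depend on the gains.

*Step 4: the null set.* We use the argument of [11]. Apply the center-stable manifold theorem [12, Theorem III.7] to the time-one map. Each equilibrium has a neighborhood such that all forward orbits staying in it lie on a $C^1$ disk of positive codimension. This excludes Lyapunov stability. Countably many such neighborhoods cover the equilibria, and an orbit converging to an equilibrium eventually stays in one of them. Preimages of null sets under the flow are null, which completes the proof. ∎

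**Remark 1.** The following interpretation is heuristic and is not used in the proofs. Through the term $-\sum_i\phi_ia_i$ of $F$, robots with large weights are drawn toward high density. Equalizing the masses tends to place large weights where the density is low. The swarm thus resembles a heavy fluid resting on a light one, and $v$ overturns it as in the Rayleigh–Taylor instability.

## IV. Stability Analysis

We now show that the order $n/\log n$ in Theorem 1 cannot be improved.

**Theorem 2.** Let $\rho$ be the standard Gaussian density on $\mathbb R^2$. There are absolute constants $C$ and $n_0$ such that, if $n\ge n_0$ and $k'/k\ge C\,n/\log n$, every optimal equilibrium is Lyapunov stable.

In Propositions 5–8, $\rho$ is the standard Gaussian, the equilibrium is optimal, $n$ is large, and all constants are absolute. Condition (7) holds with $\Lambda=2$. Put

$$\beta=\sqrt{2\log n},\qquad N=\lfloor10^{-6}\beta^2\rfloor,\qquad\delta=n^{-1/10}.$$

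Jensen's inequality gives $e^{w\cdot x_i}\le ne^{|w|^2/2}$ for all $w$, so $|x_i|\le\beta$. The empirical measure of $n$ independent samples of $\rho$ has expected squared Wasserstein distance at most $Cn^{-1/2}$ from $\rho$ [13, Theorem 1]. Optimality therefore gives $\|z\|\le Cn^{-1/4}$.

Let $\mathcal P$ be the set of orthonormal product Hermite polynomials $p$ of degree $m\in\{1,\dots,N\}$. It has $O(N^2)$ elements. They satisfy $\operatorname{div}(\rho\nabla p)=-mp\rho$, and the fields $\nabla p/\sqrt m$ are orthonormal. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $N$. We treat low and high degrees separately.

**Proposition 5.** For $p\in\mathcal P$ and every $u=\varphi+\xi\cdot z$,

$$\|p-p\circ T\|+\|\nabla p-(\nabla p)\circ T\|\le\delta,\qquad\max_i|\nabla p(x_i)|\le\delta\sqrt n, \tag{14}$$

$$\big|\mathcal J(u,p\circ T)+\langle\xi,\nabla p\rangle-m\langle u,p\rangle\big|\le\delta\,\mathcal J(u)^{1/2}, \tag{15}$$

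$$\big|\mathcal J\big(u,\ p\circ T+((\nabla p)\circ T)\cdot z\big)\big|\le\delta\,\mathcal J(u)^{1/2}. \tag{16}$$

*Proof.* The one-dimensional polynomials satisfy $\sum_jh_j(t)s^j/\sqrt{j!}=e^{st-s^2/2}$ and $h_j'=\sqrt j\,h_{j-1}$. Cauchy's estimate on $|s|=\sqrt N$ gives $|h_j(t)|\le e^{\sqrt N|t|+N/2}$ for $j\le N$. Hence

$$P(y):=2N\exp\big(N+2\sqrt N(\beta+|y|)\big)$$

bounds $|\nabla p|$ and $|\nabla^2p|_{\rm op}$ on the centered disk of radius $\beta+|y|$. From $16\sqrt N|y|\le|y|^2/4+256N$, we get

$$P(0)\le\|P\|_{L^8(\rho)}\le4Ne^{33N+2\sqrt N\beta}\le n^{1/200}.$$

By Hölder's inequality,

$$S:=\int|z|(\beta+|y|)^3P^2\rho\le C\beta^3n^{-1/4+1/100}=o(\delta^2).$$

Since $|z|\le\beta+|y|$, we have $\||z|P\|^2\le S$. This proves (14).

On $\Gamma_{ij}$, put $\omega^2=|y-x_i|^2+|y-x_j|^2$. Differentiating along the segment from $x_i$ to $x_j$ bounds both

$$\big|[p\circ T]+d_{ij}\nabla p\cdot\nu_{ij}\big|\quad\text{and}\quad\big|[p\circ T+((\nabla p)\circ T)\cdot z]\big|$$

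by $d_{ij}\omega P$. The inequality $(|a|^2a-|b|^2b)\cdot(a-b)\ge\frac12(|a|^2+|b|^2)|a-b|^2$ gives $d_{ij}\omega^2\le2[|z|^2z]\cdot\nu_{ij}$. Thus, by (4),

$$\sum_{i<j}\int_{\Gamma_{ij}}d_{ij}\omega^2P^2\rho\le2\sum_i\int_{\mathcal V_i}\operatorname{div}(\rho P^2|z|^2z)\le CS\le\delta^2 .$$

Cauchy–Schwarz now gives (16). It also gives (15), after applying (4) to $\Psi=u\nabla p$. ∎

**Proposition 6.** If $R(\varepsilon)$ holds and $\ell:=\varepsilon+\beta^{-1}$, then every $u=\varphi+\xi\cdot z$ satisfies

$$\|u\|^2\le C\|\Pi u\|^2+C\frac\ell\beta\big(\mathcal J(u)+\|\xi\|^2\big). \tag{17}$$

*Proof. Step 1: every region reaches high enough density.* Let $q$ be the point of $\mathcal V_i$ nearest the origin, so that $|q|\le\beta$. We claim that $t:=f(q)^{-1/2}\le C\ell$.

If $|q|\le\beta/2$, then $f(q)\ge n^{3/4}/(2\pi)$, which suffices. Otherwise, consider $\mathcal V_i\cap\{U\le U(q)+8\}$. By (10) and Markov's inequality, this set has $f$-mass at least $1/2$. On it,

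$$0\le q\cdot(y-q)\le U(y)-U(q)\le8,$$

so it lies in a strip of width $16/\beta$. By (11), its diameter is at most $C(t+\varepsilon)$. Therefore $t^2\le C(t+\varepsilon)/\beta$, which proves the claim.

*Step 2: a short random segment.* Let $Y,\tilde Y$ be independent with law $\rho$, and set

$$Y'=Y\cos\beta^{-1}+\tilde Y\sin\beta^{-1},\qquad\Delta=Y'-Y .$$

The pair $(Y,Y')$ is exchangeable. By Mehler's formula, conditional expectation multiplies the Hermite component of degree $m$ by $\cos^m\beta^{-1}$. Hence

$$\mathbb E|u(Y')-u(Y)|^2\ge c\,(\|u\|^2-\|\Pi u\|^2). \tag{18}$$

Fix a small $\tau>0$. By (10), given $Y\in\mathcal V_i$, we have $U(Y)-U(q)\le C_\tau$ and $|\tilde Y|\le C_\tau$ with probability at least $1-\tau$. These bounds imply $|\Delta|\le C_\tau/\beta$ and $U(Y')-U(q)\le C_\tau$. By (11) and Step 1, the symmetric event

$$\mathcal G=\{|\Delta|\le C_\tau/\beta,\ |z(Y)|+|z(Y')|\le C_\tau\ell\}$$

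has conditional probability at least $1-\tau$ for every $i$.

By Borell's lemma [14], affine functions of log-concave random vectors satisfy $(\mathbb E|u|^4)^{1/2}\le C\,\mathbb E|u|^2$. We apply this on each region and use exchangeability to get

$$\mathbb E\,\mathbf 1_{\mathcal G^c}|u(Y')-u(Y)|^2\le4\,\mathbb E\,\mathbf 1_{\mathcal G^c}|u(Y)|^2\le C\sqrt\tau\,\|u\|^2. \tag{19}$$

*Step 3: summing the jumps.* We adapt the translation estimate for finite volume schemes [15]. Almost surely, the segment from $Y$ to $Y'$ crosses edges transversally and avoids vertices. Then

$$|u(Y')-u(Y)|\le|\Delta|\int_0^1|\xi(Y+s\Delta)|\,ds+\sum_{\rm crossed}|[u]| .$$

On $\mathcal G$, telescoping gives

$$\sum_{\rm crossed}d_{ij}|\nu_{ij}\cdot\Delta|=(T(Y')-T(Y))\cdot\Delta\le C_\tau\ell/\beta .$$

The point $Y+s\Delta$ is a centered Gaussian with scalar covariance in $[\frac12,1]$, so its density $\rho_s$ is at most $2\rho$. For fixed $\Delta$, the map $(y,s)\mapsto y-s\Delta$ on $\Gamma_{ij}\times[0,1]$ has Jacobian $|\nu_{ij}\cdot\Delta|$. Hence

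$$\mathbb E\sum_{\rm crossed}\frac{|[u]|^2}{d_{ij}|\nu_{ij}\cdot\Delta|}=\int_0^1\sum_{i<j}\int_{\Gamma_{ij}}\frac{|[u]|^2}{d_{ij}}\rho_s\,ds\le2\mathcal J(u).$$

Cauchy–Schwarz yields

$$\mathbb E\,\mathbf 1_{\mathcal G}|u(Y')-u(Y)|^2\le C_\tau\frac\ell\beta\big(\mathcal J(u)+\|\xi\|^2\big).$$

Combining this with (18) and (19), for a sufficiently small absolute $\tau$, proves (17). ∎

For a displacement $\xi$, let $\varphi_\xi$ be the mean-zero minimizer of $\varphi\mapsto\mathcal J(\varphi+\xi\cdot z)$. Put $u_\xi=\varphi_\xi+\xi\cdot z$. Then $\mathcal J(u_\xi,\psi)=0$ for every weight perturbation $\psi$.

**Proposition 7.** Every real or complex $\xi$ satisfies $\mathcal J(u_\xi)\le\|\xi\|^2$ and

$$\|u_\xi\|^2\le\frac C{\beta^2}\|\xi\|^2+C\sum_{p\in\mathcal P}|\langle\xi,\nabla p\rangle|^2. \tag{20}$$

*Proof.* By the implicit function theorem and (5), $W$ is $C^2$ near $x$, with Hessian $\|\xi\|^2-\mathcal J(u_\xi)$ at $x$. Optimality gives the first claim.

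By (15), $|\langle u_\xi,p\rangle|\le|\langle\xi,\nabla p\rangle|+\delta\|\xi\|$. Also, $u_\xi$ has mean zero. Whenever $R(\varepsilon)$ holds, Proposition 6 therefore gives

$$\|u_\xi\|^2\le C\,\frac{\varepsilon+\beta^{-1}}\beta\,\|\xi\|^2+C\sum_{p\in\mathcal P}|\langle\xi,\nabla p\rangle|^2. \tag{21}$$

Let $\varepsilon$ be the maximum of $\sqrt n\,\|u_\xi\|$ over all $\xi=e\mathbf 1_{\mathcal V_i}$ with $|e|=1$. Property $R(\varepsilon)$ holds with $\varphi=\varphi_\xi$. For these displacements, $\|\xi\|^2=1/n$, and (14) gives $|\langle\xi,\nabla p\rangle|\le2\delta\|\xi\|$. Thus (21) implies

$$\varepsilon^2\le C(\varepsilon+\beta^{-1})/\beta .$$

Hence $\varepsilon\le C/\beta$, and (21) becomes (20). ∎

**Remark 2.** The function $u_\xi$ is the variation of the Brenier potential when the robots move by $\xi$. Theorem 1.1 of [7] gives $\|u_\xi\|^2\le\|\xi\|^2$, and translations give equality. At optimal equilibria, (20) lowers the constant from $1$ to $C/\log n$ on a subspace of codimension $O(\log^2n)$. The next proof shows that any non-decaying mode lies almost in this subspace.

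**Proposition 8.** There is a constant $C_*$ with the following property. Suppose $\kappa\ge C_*\beta^{-2}$, and let $(\xi,\varphi)\ne0$ solve (6) with $\sum_i\varphi_i=0$ and $\operatorname{Re}\lambda\ge0$. Then $\lambda=0$ and $\|\varphi\|^2<\kappa\|\xi\|^2$.

*Proof.* Assume $\kappa\ge\beta^{-2}$. Let $\mathsf L$ be the positive definite operator representing $\mathcal J$ on mean-zero weights. Taking $\zeta=0$ in (6) gives

$$\varphi=(\mathsf L+\lambda/\kappa)^{-1}\mathsf L\varphi_\xi .$$

Hence $\|\varphi\|\le\|\varphi_\xi\|$ and $\xi\ne0$. Normalize $\|\xi\|=1$. By (20) and Bessel's inequality, $\|u\|\le\|u_\xi\|\le C\sqrt N$. Testing (6) with $(\xi,\varphi)$ and taking real parts gives $\mathcal J(u)\le|1+\lambda|$.

For $p\in\mathcal P$, put

$$\alpha_1=\langle\xi,(\nabla p)\circ T\rangle,\qquad\alpha_2=\langle\varphi,p\circ T\rangle=\langle u,p\circ T\rangle .$$

Test (6) with $(0,p\circ T)$ and with $((\nabla p)\circ T,p\circ T)$. Proposition 5 shows that

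$$e_1:=\alpha_1-(m+\lambda/\kappa)\alpha_2,\qquad e_2:=(1+\lambda)\alpha_1-(\lambda/\kappa)\alpha_2$$

satisfy $|e_1|+|e_2|\le C\delta N^{3/2}|1+\lambda|$. With $\mu=\kappa m$, elimination of $\alpha_2$ gives

$$D\alpha_1=(\mu+\lambda)e_2-\lambda e_1,\qquad D:=\lambda^2+\mu\lambda+\mu .$$

We have $|D|\ge\mu|\lambda|$, because $\operatorname{Re}(D/\lambda)\ge\mu$ for $\lambda\neq0$. Consequently,

$$|1+\lambda|\,|\mu+\lambda|=|D+\lambda|\le(1+1/\mu)|D| .$$

Since $|\lambda|\le|\mu+\lambda|$, it follows that $|\alpha_1|\le C\beta^2N^{3/2}\delta$. Now (14) and (20) give $\|\varphi_\xi\|^2\le C_2\beta^{-2}$. Choosing $C_*>\max\{1,C_2\}$, we obtain

$$\|\varphi\|^2\le\|\varphi_\xi\|^2<\kappa .$$

If $\lambda\ne0$, testing (6) with $(\xi,\varphi_\xi)$ gives

$$1+\frac{1-\mathcal J(u_\xi)}\lambda=\frac{\langle\varphi,\varphi_\xi\rangle}\kappa .$$

The left side has real part at least one, while the right side has modulus less than one. Thus $\lambda=0$. ∎

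Rotational symmetry always produces a zero eigenvalue, so linearization alone does not prove Theorem 2. We use two published results.

- The real field expanded by all Pfaffian functions defined on whole Euclidean spaces is o-minimal [16].
- Let $\mathcal L$ be $C^1$ and definable in an o-minimal structure, with $\mathcal L(Z^*)=0$. Then there is a continuous increasing $h$, which is $C^1$ away from zero and has $h(0)=0$, such that $h'(\mathcal L)|\nabla\mathcal L|\ge1$ near $Z^*$ wherever $\mathcal L>0$ [17].

This approach to Lyapunov stability follows [18]. Definability was applied to quantization of compactly supported densities in [5].

*Proof of Theorem 2.* Assume $\kappa\ge C_*\beta^{-2}$. From now on, constants may depend on the equilibrium and the gains. The flow conserves $\sum_i\phi_i$ and commutes with a common shift of the weights, so we restrict it to $\sum_i\phi_i=0$.

Write $Z=(x,\phi)$ and $\dot Z=X(Z)$. Let $Z^*$ be the equilibrium and $A=DX(Z^*)$. We have $dF=-G_Z(X,\cdot)$, where $G_Z$ is the symmetric bilinear form with quadratic form

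$$\sum_ia_i|\xi_i|^2/k-\sum_i\varphi_i^2/k' .$$

Thus $A$ is symmetric for $G:=G_{Z^*}$, and the Hessian of $F$ at $Z^*$ is $-G(A\,\cdot,\cdot)$. By Proposition 8, $G$ is positive definite on $\ker A$. The tangent space is therefore the $G$-orthogonal direct sum of $\ker A$ and $\operatorname{ran}A$, and $A$ is Hurwitz on the latter. Decompose $X=X_0+X_1$ accordingly.

The Lyapunov equation provides a positive definite form $Q$ on $\operatorname{ran}A$ such that, as $Z\to Z^*$,

$$\frac d{dt}Q(X_1)=-|X_1|^2+o(|X|^2).$$

Also, $\dot F=-G(X_0,X_0)-G(X_1,X_1)+o(|X|^2)$. For large fixed $M$, the function $\mathcal L=F-\min W+MQ(X_1)$ thus satisfies, near $Z^*$,

$$\mathcal L(Z^*)=0,\qquad\dot{\mathcal L}\le-c|X|^2,\qquad|\nabla\mathcal L|\le C|X|. \tag{22}$$

We next show $\mathcal L\ge0$. Local strong concavity in $\phi$ gives $F\ge\min W-C_3|X|^2$ near $Z^*$. Fix $s>0$ and put $Z'=Z+sX_0(Z)$. Since $AX_0=0$,

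$$F(Z')=F(Z)-sG(X_0,X_0)+o(|X|^2),\qquad X(Z')=X(Z)+o(|X|).$$

Applying the lower bound at $Z'$, with $s$ sufficiently large, gives $F(Z)\ge\min W-C|X_1|^2$. Hence $\mathcal L\ge0$ near $Z^*$ when $M$ is large.

To see that $\mathcal L$ is definable, let $\Phi$ be the normal distribution function and put

$$\Theta(s,a,b)=\int_{-\infty}^s\Phi'(t)\,\Phi(a+bt)\,dt .$$

Completing the square expresses its three partial derivatives through sums, products, and compositions of polynomials, $(1+b^2)^{-1/2}$, $\exp$, and $\Phi$. Thus $\Theta$ is Pfaffian on $\mathbb R^3$. Cutting a region into possibly unbounded vertical trapezoids, whose data are semialgebraic in $Z$, expresses its mass through $\Theta$, $\Phi$, and their limits. Integration by parts reduces its first and second moments to its mass and Gaussian integrals over edges. Therefore $F$, $X$, and $\mathcal L$ are definable.

By (22) and [17], $-\frac d{dt}h(\mathcal L)\ge c|\dot Z|$ near $Z^*$ while $\mathcal L>0$. Where $\mathcal L=0$, we have $\nabla\mathcal L=0$, so $X=0$ by (22). Thus, as long as a trajectory remains in a fixed small neighborhood of $Z^*$, its length is at most $C\,h(\mathcal L(Z(0)))$. This bound tends to zero as $Z(0)\to Z^*$, which proves Lyapunov stability. ∎

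On the line, log-concavity removes the restriction on the gains. The computation adapts the classical one for scalar quantizers [19, 20].

**Theorem 3.** Let $\rho=e^{-U}$ on $\mathbb R$, with $U$ convex and $C^1$. For every $n$, $H$ is positive definite at every equilibrium. For all $k,k'>0$, each equilibrium is Lyapunov stable, and it is locally exponentially stable within its level set of $\sum_i\phi_i$.

*Proof.* Order the robots increasingly, and let $s_i$ separate regions $i$ and $i+1$. Put $p_i=s_i-x_i>0$ and $q_i=x_{i+1}-s_i>0$. The jump of $\xi z$ at $s_i$ is $p_i\xi_i+q_i\xi_{i+1}$, so (5) gives

$$\xi^\top H\xi=\sum_{i=1}^n\gamma_i\xi_i^2+\sum_{i=1}^{n-1}\rho(s_i)\frac{p_iq_i}{p_i+q_i}(\xi_i-\xi_{i+1})^2 .$$

Here $\gamma_i=a_i-p_i\rho(s_i)-q_{i-1}\rho(s_{i-1})$, with terms at infinity omitted. Integration by parts and the centroid condition give

$$\gamma_i=\int_{\mathcal V_i}(y-x_i)\big(U'(y)-U'(x_i)\big)\rho\ge0 .$$

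Some $\gamma_i$ is positive, since $U'$ is not constant. Hence $H\succ0$. Along the linearized system,

$$\frac d{dt}\big(\|\xi\|^2+\kappa^{-1}\|\varphi\|^2\big)=-2k\big(\xi^\top H\xi+\mathcal J(\varphi)\big),$$

which is negative definite on $\sum_i\varphi_i=0$. Invariance under common shifts of the weights completes the proof. ∎

## V. Conclusion

For the standard Gaussian on the plane, the gain ratio needed for a large swarm to have a Lyapunov stable OTCC equilibrium has order $n/\log n$. The lower bound holds for all Gaussian-like planar targets, whereas a Gaussian on the line admits any positive gains. Stability observed on the line, or with few robots, therefore does not justify keeping the same gains for a large planar swarm.

Theorems 1 and 2 are asymptotic, have unoptimized constants, and concern the whole plane. They do not conflict with the 25-robot simulation on a square in [2]. Theorem 2 is a local statement, and Theorem 1 does not decide whether typical solutions oscillate forever or lose a region. That question, bounded workspaces, and dimensions above two are not settled here.
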